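# Deterministic Approximation of the MNL Likelihood of Any Partial Order in Strongly Subexponential Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A customer's purchase history can be summarized by a directed acyclic graph (DAG) of preferences. Jagabathula and Vulcano (2018) evaluate the multinomial logit (MNL) likelihood of such a graph when it is a forest of rooted trees. We remove the restriction on the graph. For every DAG on $n$ products and all positive rational weights, we approximate the likelihood deterministically, with relative error $\varepsilon$, in time $\exp(n^{21/23}(\log(n/\varepsilon))^{O(1)})$ times a polynomial in the input length. The same guarantee holds for conditional choice probabilities from any offer set. To our knowledge, no earlier deterministic method attains even a constant factor in time $\exp(n^{1-c})$ with $c>0$, even for equal weights, where the problem is that of counting linear extensions. The main tool is a proof that noise with limited independence suffices for the Langevin algorithm on logistic potentials with short coefficient vectors.

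**Keywords:** multinomial logit • Plackett–Luce model • partial orders • linear extensions • derandomization

## 1. Introduction

Retailers who track individual purchases learn only fragments of each customer's preferences. Jagabathula and Vulcano (2018), henceforth JV, collect these fragments in a DAG and let the customer draw an MNL ranking consistent with it. Both estimation and prediction then depend on one number: the probability that a random ranking respects a given DAG.

Their main analytical result (JV, Proposition 3.2) expresses this probability as a product when the DAG is a forest of rooted trees. Purchase data leave this class easily. It is enough for two incomparable products to be chosen over the same third product. Outside the class, JV use the product formula as an approximation, and they ask which other partial orders can be handled.

Exact evaluation on all DAGs is #P-hard (Brightwell and Winkler 1991). In this paper, we ask how quickly the likelihood can be approximated with an error guarantee that holds with certainty, on every DAG and for every choice of weights.

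### 1.1. Summary of Results

We give a deterministic approximation scheme whose running time has exponent $n^{21/23}$, up to logarithmic factors (Theorem 3.1). Only a subset of the products, which we call the *core*, counts toward this exponent. Forests have an empty core, and on them the scheme returns the formula of JV.

The method has three phases. First, we enumerate the approximate values of a sublinear number of latent variables, so that the others range over a polytope lying between two cubes of comparable size. Second, we enumerate the few variables that nearly violate a preference, and replace the remaining constraints with logistic penalties. Third, we evaluate the resulting smooth integrals by running the Langevin algorithm on every point of a small sample space.

### 1.2. Positioning in the Literature

In operations, the closest work after JV is by Jagabathula et al. (2022), who bound the likelihood of a general DAG. Their bounds cannot be tightened to a prescribed accuracy. In machine learning, Ma et al. (2021) integrate the likelihood numerically for partitioned preferences, and Ma et al. (2022) use such preferences as a proxy for general DAGs. Dynamic programming gives the exact likelihood with up to $2^n$ states (e.g., Yamashita et al. 2026).

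More is known for equal weights. Entropy bounds give a deterministic polynomial-time estimate within a factor $2^{O(n)}$ (Kahn and Kim 1995). Oka (2026) counts linear extensions exactly in time below $2^n$. The best general bound that we know is due to Tandon (2026), who counts them exactly in time $2^{O(n(\log\log n)^2/\sqrt{\log n})}$ and also handles products of univariate polynomials of linear total degree. That exponent is $n^{1-o(1)}$. By accepting a small relative error, we reduce it by a power of $n$, and we allow arbitrary weights.

With randomness, polynomial-time approximation follows from volume computation (Dyer et al. 1991). Our contribution concerns deterministic algorithms, which need exponential time on general convex bodies given by an oracle (Elekes 1986). Pseudorandom generators for polytopes (Harsha et al. 2012) control additive error, whereas a likelihood may be exponentially small.

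Several of our ingredients have precedents. Boxes inside order polytopes appear in Cardinal et al. (2013), and our first phase resembles the shrinking argument of Kleitman and Winston (1982). Polynomial and Fourier approximations are standard ways to exploit limited independence (Braverman 2010, Diakonikolas et al. 2010). Bounding higher logistic derivatives by the second derivative follows Bach (2010). The use of complex noise parameters and conformal maps follows Mendel and Naor (2014) and Eskenazis and Ivanisvili (2020).

## 2. Model Description

### 2.1. General Modeling Framework

The universe $\mathcal N$ has $n$ products, and product $a$ has weight $v_a>0$. Given a DAG $D$, let $\Psi(a)$ be the set of nodes reachable from $a$, including $a$. We write $a\succ b$ if $b\in\Psi(a)\setminus\{a\}$, and put $w_a=\sum_{b\in\Psi(a)}v_b$.

An MNL ranking sorts independent exponential variables with rates $v_a$ in increasing order. The likelihood of $D$ is therefore

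$$
\lambda(D)=Z\prod_a v_a,\qquad Z=\int_\Omega e^{-v\cdot x}\,dx, \tag{1}
$$

where $\Omega=\{x>0: x_a<x_b\text{ whenever }a\succ b\}$. For forests of rooted trees, JV show that $\lambda(D)=\prod_a v_a/w_a$. We write $f(a,S,D)$ for the probability that $a$ ranks first in the offer set $S$, given that the ranking respects $D$.

A *merge node* has at least two parents in the transitive reduction of $D$. The *core* consists of the products $a$ for which $\Psi(a)$ contains a merge node. Its size is denoted by $n_0$.

### 2.2. Discussion of Model Assumptions

The weights are rational numbers written in binary, and $L$ denotes the total input length. We place no condition on the ratios of the weights or on the degree, height, or width of $D$. Running times count bit operations.

Throughout, $1/\varepsilon\ge2$ is an integer. A quantity is *moderate* if its magnitude is at most $(n/\varepsilon)^{O(1)}$, and $\widetilde O$ hides a factor $(\log(n/\varepsilon))^{O(1)}$. All implied constants are absolute. In particular, they do not depend on the weights.

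## 3. Analysis: MNL Likelihoods of General Partial Orders

We state the main result first and then describe the two reductions behind it. Proofs are in the appendix.

### 3.1. Likelihoods and Choice Probabilities

**Theorem 3.1.** *There are an absolute constant $C$ and a deterministic algorithm that, given any DAG $D$, positive rational weights, and $\varepsilon$, returns $\hat\lambda$ with $|\hat\lambda/\lambda(D)-1|\le\varepsilon$ in time*

$$
\exp\left(C\,n_0^{21/23}\log^C\frac{n_0+2}{\varepsilon}\right)L^C .
$$

*When $n_0=0$, the output is exactly $\prod_a v_a/w_a$.*

Thus, for some absolute $c>0$, relative error $\exp(-n^c)$ is attained in time $\exp(O(n^{0.92}))L^{O(1)}$.

The prediction formula of JV (their Proposition 3.3) requires a forest in which the heads of the offer set are roots. The next result needs neither condition.

**Corollary 3.1.** *For every DAG, the following can be approximated deterministically with relative error $\varepsilon$ in time $\exp(\widetilde O(n^{21/23}))L^{O(1)}$: (i) $f(a,S,D)$, for any positive rational weights, any offer set $S$, and any $a\in S$; (ii) the number of rankings consistent with $D$.*

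### 3.2. Reduction to Balanced Instances

Assume $n\ge2$, and let $r$ be the least perfect square with $r\ge n^{2/23}$. A *balanced instance* is an integral $\int_K e^{-\ell\cdot y}dy$ in dimension $d\le n$, with rational data, that satisfies three conditions.

- **(B1)** $\ell\in[0,r]^d$.
- **(B2)** $K$ is defined by the bounds $0\le y_a\le1$ and at most $d^2$ further inequalities $\varphi_e(y)\ge0$. Each $\varphi_e$ is affine, involves exactly two coordinates $a<b$, and vanishes somewhere in $[0,1]^d$. The ratio $|\partial_a\varphi_e/\partial_b\varphi_e|$ is moderate and at least one.
- **(B3)** $K$ contains an axis-parallel cube of side $\rho=1/(6r)$.

**Proposition 3.1.** *In deterministic time $\exp(\widetilde O(n/r))L^{O(1)}$, one can construct a nonnegative combination of $\exp(\widetilde O(n/r))$ balanced instances whose value is $(1+O(\varepsilon))Z$.*

The obstacle to (B3) is a long chain of products competing for the same range of values. Fixing the middle product of such a chain shortens many ranges at once, so this needs to be done only a few times.

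### 3.3. Reduction to Smooth Instances

Let $\psi(s)=\log(1+e^s)$. A *smooth instance* is an integral $\int_{\mathbb R^d}e^{-V(z)}dz$ with rational data, where

$$
V(z)=\tfrac12|z|^2+\ell\cdot z+A\sum_{e=1}^m\psi(b_e\cdot z+c_e),\qquad A\ge0. \tag{2}
$$

It has *radius* $R\ge1$ if all Euclidean norms $|b_e|$ are at most $R$. It has *size* $M\ge3$ if $d,m,A,R,|\ell|$ and all $|c_e|$ are at most $M$.

**Proposition 3.2.** *Given a balanced instance, one can construct a nonnegative combination of $\exp(\widetilde O(n/r))$ smooth instances that approximates it with relative error $O(\varepsilon)$. These instances have radius $\widetilde O(r^{7/2})$ and moderate size. The construction is deterministic and takes time $\exp(\widetilde O(n/r))$ times a polynomial in its input length.*

## 4. Integrating Without Sampling

Fix a smooth instance and a step size $0<h\le1/(2+2AmR^2)$. The Langevin algorithm sets $z_0=0$ and

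$$
z_{t+1}=z_t-h\nabla V(z_t)+\sqrt{2h}\,g_t,\qquad 0\le t<T. \tag{3}
$$

We regard $s_{t,e}=b_e\cdot z_t+c_e$ as a function of the noise $g=(g_0,\dots,g_{T-1})\in\mathbb R^{dT}$. Let $\mathbb E$ denote expectation under standard Gaussian noise. A noise distribution $\nu$ is *$k$-wise Gaussian* if any set of at most $k$ coordinates consists of independent standard Gaussians.

**Proposition 4.1.** *For $0<\delta<1/2$, there is $k=R^3(\log(M/\delta))^{O(1)}$ such that every $k$-wise Gaussian $\nu$ satisfies*

$$
|\mathbb E_\nu\,\psi'(s_{T,e})-\mathbb E\,\psi'(s_{T,e})|\le\delta\qquad\text{for all }e.
$$

The number of penalties and their strength enter $k$ only through logarithms. This is what allows us to treat dense DAGs.

**Proposition 4.2.** *A smooth instance of radius $R$ and size $M$ can be approximated deterministically with relative error $\varepsilon$ in time $\exp(R^3(\log(M/\varepsilon))^{O(1)})$ times a polynomial in its input length.*

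The full procedure is as follows.

**Likelihood approximation algorithm**

**Input** A DAG, its weights, and an accuracy $\varepsilon$.

**Step 1** Integrate out the products outside the core.

**Step 2** Expand the remaining integral into balanced instances.

**Step 3** Expand each balanced instance into smooth instances.

**Step 4** Evaluate the smooth instances and add up their contributions.

Steps 2 and 3 contribute $\widetilde O(n/r)$ to the exponent, and Step 4 contributes $\widetilde O(r^{21/2})$. Our choice of $r$ balances the two.

## 5. Conclusions

We have shown that MNL likelihoods and individual choice probabilities can be approximated deterministically on every partial order in strongly subexponential time, for arbitrary weights. The guarantee is asymptotic, and we make no claim about performance on retail data.

The main open question is whether polynomial or quasi-polynomial time is possible. Proposition 4.2 is already quasi-polynomial when the radius is polylogarithmic, so the bottleneck is the enumeration in the first two phases. Extensions to correlated utilities also remain open.

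## Appendix

We may assume that $\varepsilon$ is below a small absolute constant. Integrals in dimension zero equal one.

### A1. Proof of Proposition 3.1

**A typical set.** Let $\mu$ have density $e^{-v\cdot x}/Z$ on $\Omega$. Define

$$
\eta=\varepsilon/n,\qquad \Lambda=\lceil2n+2\log(1/\varepsilon)\rceil,\qquad u=\sum_a \mathbf 1_{\Psi(a)}/w_a .
$$

Then $v\cdot u=n$ and $u_b\ge1/w_b$. If $a\succ b$, then $u_b-u_a\ge1/w_b$ and $w_a\ge w_b$.

Translation gives $\mu(\Omega+3\eta u)=e^{-3\varepsilon}$. Since $\Omega$ is a cone, scaling gives $\int e^{v\cdot x/2}d\mu=2^n$, and hence $\mu(v\cdot x>\Lambda)\le\varepsilon$. The set

$$
G=(\Omega+3\eta u)\cap\{v\cdot x\le\Lambda\}
$$

therefore has $\mu(G)\ge1-4\varepsilon$. On $G$ we have $3\eta\le w_ax_a\le v\cdot x\le\Lambda$, and at most $\Lambda/r$ products satisfy $x_a>r/v_a$.

**A branching procedure.** Give product $a$ the *range* $[\eta/w_a,\Lambda/w_a]$. Branch over the set $H$ of products with $x_a>r/v_a$, keeping only sets with $|H|\le\Lambda/r$. Restrict every range to the corresponding side of $r/v_a$, and omit branches with an empty range.

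To *pin* a product, cut its range into $\lceil\Lambda/\eta\rceil$ equal cells, branch over the cell containing $x_a$, and replace the range with that cell's midpoint. Pin every product of $H$. Unpinned products are *free*. Each node of the branching tree represents a box of vectors $x$. For such a vector, let $\hat x$ be obtained by replacing the pinned coordinates with their midpoints. Then $|\hat x_a-x_a|\le\eta/(2w_a)$.

The *window* $I_a$ of a free product begins at the largest left endpoint among the ranges of $a$ and its ancestors. It ends at the smallest right endpoint among the ranges of $a$ and its descendants. Both window endpoints are nondecreasing along a chain, and pinning never enlarges a window. At each node, do the following.

1. Discard the node if two pinned products $a\succ b$ have $\hat x_a\ge\hat x_b$, or if some free product has $|I_a|<\eta/w_a$. Empty windows have length zero.
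2. Otherwise, look for a chain of $2r+1$ free products such that the closed middle thirds of their windows share a point. If one exists, pin its middle product.
3. If there is no such chain, declare the node a leaf.

The search takes polynomial time, since it suffices to compute a longest chain at each endpoint of a middle third.

Suppose the shared point in rule 2 is $t$. If the pinned value is at most $t$, the first $r$ windows of the chain lose at least a third of their length. Otherwise, the last $r$ do. At retained nodes, $\eta\le w_a|I_a|\le\Lambda$. Rule 2 is thus applied at most $1+(n/r)\log_{3/2}(\Lambda/\eta)$ times along a branch, and the tree has $\exp(\widetilde O(n/r))$ nodes.

**Accuracy.** The leaf boxes have disjoint interiors. Let $Z_1$ be the sum over these boxes of

$$
\int \mathbf 1\{\hat x\in\Omega\}\,e^{-v\cdot\hat x}\,dx .
$$

We always have $|v\cdot\hat x-v\cdot x|\le\varepsilon$. If $\hat x\in\Omega$, then $x+2\eta u\in\Omega$. It follows that $Z_1\le e^{3\varepsilon}Z$.

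If $x\in G$, then at every node on its branch $\hat x_b-\hat x_a>2\eta/w_b$ for $a\succ b$. Hence $\hat x\in\Omega$, and every free product satisfies $I_a\supseteq[x_a-\eta/w_a,x_a]$. The branch is never discarded, so $Z_1\ge e^{-\varepsilon}(1-4\varepsilon)Z$.

**The leaves are balanced.** Up to an explicit positive factor, a leaf contributes the integral of $\exp(-\sum_{a\text{ free}}v_ax_a)$ over

$$
\{x_a\in I_a\text{ for free }a,\quad x_a\le x_b\text{ for free }a\succ b\}.
$$

Map each window increasingly onto $[0,1]$, and number the coordinates by nonincreasing window length. Then $\ell_a=v_a|I_a|\le r$, which is (B1).

An order constraint between disjoint windows is redundant, and we drop it. If two windows intersect, then $w_a$ and $w_b$ are within a factor $\Lambda/\eta$ of each other. The window lengths are then within a factor $(\Lambda/\eta)^2$. This gives (B2).

For (B3), let $[\alpha_a,\alpha'_a]$ be the middle third of $I_a$. In topological order, give each free product $a$ an interval of length $\rho|I_a|$. Start it at $\alpha_a$ or at the last endpoint assigned to a free ancestor, whichever is larger. This interval ends at $\alpha_{a_1}+\rho\sum_i|I_{a_i}|$ for some chain $a_1\succ\dots\succ a_j=a$.

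The middle thirds along that chain lie in $[\alpha_{a_1},\alpha'_a]$ and cover no point more than $2r$ times. Hence $\sum_i|I_{a_i}|\le6r(\alpha'_a-\alpha_{a_1})$, and the assigned interval ends by $\alpha'_a$. The product of the assigned intervals is therefore feasible. After rescaling, it is a cube of side $\rho$. ∎

### A2. Proof of Proposition 3.2

Write $W(E)=\int_Ee^{-\ell\cdot y}dy$. We include the bounds $0\le y_a\le1$ among the constraints $\varphi_e\ge0$. If constraint $e$ involves coordinate $a$, put

$$
\delta_{a,e}(y)=\varphi_e(y)/|\partial_a\varphi_e|.
$$

Set $\tau=r^{-3}$ and $j=\lceil72n/r+\log(1/\varepsilon)\rceil$. Call $a$ *tight* at $y\in K$ if $\delta_{a,e}(y)<\tau$ for some $e$.

**Lemma A2.1.** *The set $E\subseteq K$ of points with at least $3j$ tight coordinates satisfies $W(E)\le\varepsilon W(K)$.*

*Proof.* For each tight coordinate, choose a constraint witnessing tightness and draw an arrow to its other coordinate, if there is one. A graph with out-degrees at most one is 3-colorable. Thus each $y\in E$ has a set $X$ of $j$ tight coordinates whose witnesses involve no other member of $X$.

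Fix $X$ and the coordinates outside it. For $a\in X$, the constraints involving $a$ and no other member of $X$ confine $y_a$ to an interval, and $y_a$ must be within $\tau$ of an endpoint. The admissible values of $y_X$ have volume at most $(2\tau)^j$.

Let $K_\theta=K\cap\{\ell\cdot y\le\theta\}$ for $\theta\ge0$, and let $\Pi_X$ delete the coordinates in $X$. Adding one coordinate segment at a time to the convex set $K_\theta$ gives

$$
\operatorname{vol}(K_\theta+[0,t]^d)=\sum_Xt^{|X|}\operatorname{vol}_{d-|X|}(\Pi_XK_\theta).
$$

Taking $t=6\tau$ and summing over $|X|=j$, we obtain

$$
\operatorname{vol}(E\cap K_\theta)\le3^{-j}\operatorname{vol}(K_\theta+[0,6\tau]^d).
$$

Let $Q$ be the cube in (B3), and put $s=6\tau/\rho=36/r^2$. By convexity and (B1), $(K_\theta+sQ)/(1+s)\subseteq K_{\theta+srd}$. Consequently,

$$
\operatorname{vol}(E\cap K_\theta)\le3^{-j}(1+s)^d\operatorname{vol}(K_{\theta+srd}).
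$$

Multiplying by $e^{-\theta}$ and integrating over $\theta\ge0$ yields

$$
W(E)\le3^{-j}e^{sd+srd}W(K)\le3^{-j}e^{72n/r}W(K)\le\varepsilon W(K).\qquad∎
$$

**A partition of unity.** Put $m_0=2n^2+3n$. Choose a moderate integer $A\ge1$ such that

$$
(m_0+1)^n\,2^{-A}\big(\sqrt{2\pi r}\,e^{r^3/2}\big)^n\le\varepsilon(\rho e^{-r})^n, \tag{4}
$$

and set $\beta=\lceil\tau^{-1}\log(m_0A/\varepsilon)\rceil=\widetilde O(r^3)$.

For fixed $y\in\mathbb R^d$, consider the following independent tests, of which there are at most $m_0$. They serve only to define an identity, and the algorithm does not sample them.

- The *size test* of $a$ passes with probability $\exp(-(1+y_a^2)/(2r))$.
- The *slack test* $(a,e)$ passes with probability $\exp(-A\psi(-\beta\delta_{a,e}(y)))$.

Initially no coordinate is marked. Visit the coordinates in order, skipping marked ones. At $a$, run its size test. Then run, in a fixed order, each slack test $(a,e)$ whose constraint involves no earlier unmarked coordinate. At the first failure, mark every coordinate involved in the failed test and move on.

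The *record* $\omega$ is the set of failed tests. It determines which tests were run and the final set $F$ of marked coordinates. Its probability $P_\omega(y)$ is the product of the corresponding pass and failure probabilities, and $\sum_\omega P_\omega(y)=1$. There are at most $(m_0+1)^n$ records. Each has three properties.

(a) Failed tests involve only marked coordinates, and every unmarked coordinate passes its size test.

(b) In a passed slack test, each unmarked coordinate has a coefficient of magnitude at most one in $\delta_{a,e}$. This follows from (B2) and the order of the visits.

(c) Every constraint with an unmarked coordinate occurs in a passed test. Indeed, no coordinate is marked after its own turn, so the first unmarked coordinate of the constraint runs that test.

Call a record *short* if it has at most $4j$ failures. For $y\in K$, each size test fails with probability at most $1/r$. The probability that at least $j$ of them fail is at most $(en/(rj))^j\le\varepsilon$. The probability that some slack test with $\delta_{a,e}\ge\tau$ fails is at most $m_0Ae^{-\beta\tau}\le\varepsilon$. Each visit produces at most one failure, so Lemma A2.1 gives

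$$
\int_Ke^{-\ell\cdot y}\sum_{\omega\text{ not short}}P_\omega(y)\,dy\le3\varepsilon W(K). \tag{5}
$$

**Fixing the marked coordinates.** Put $\kappa=\varepsilon/(rn)$. Given $\omega$, divide $[0,1]^F$ into equal cubes, and let $\hat y$ be obtained by rounding $y_F$ to the center of its cube.

On $y_F\in[0,1]^F$, the partial derivatives of $\log(e^{-\ell\cdot y}P_\omega(y))$ in the marked coordinates are moderate. This follows from (B2), from $\psi'\le\min(1,\psi)$, and from $0\le\frac{d}{dt}\log(1-e^{-t})\le1/t$. We can therefore choose a moderate number of cells per coordinate so that the mesh is at most $\kappa\rho$ and rounding changes this logarithm by at most $\varepsilon$.

Let $K_\omega\supseteq K$ be defined by the constraints that involve only marked coordinates, and set

$$
Z_2=\sum_{\omega\text{ short}}\ \int_{\{y\in\mathbb R^d:\ y_F\in[0,1]^F\}}\mathbf 1\{\hat y\in K_\omega\}\,e^{-\ell\cdot\hat y}P_\omega(\hat y)\,dy .
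$$

If $\hat y\in K_\omega\setminus K$, then by (c) some factor of $P_\omega(\hat y)$ is at most $2^{-A}$. Keep this factor and the size tests of the unmarked coordinates, and integrate. The total contribution of such points is at most the left side of (4). By (B1) and (B3), the right side of (4) is at most $\varepsilon W(K)$.

For the remaining points, let $K^\pm$ be the dilations of $K$ by $1\pm\kappa$ about the center of its inner cube. Then $W(K^\pm)=(1+O(\varepsilon))W(K)$. By convexity, $y\in K^-$ implies $\hat y\in K$, and $\hat y\in K$ implies $y\in K^+$. Together with (5), this gives

$$
e^{-\varepsilon}\big(W(K^-)-3\varepsilon W(K)\big)\le Z_2\le e^{\varepsilon}W(K^+)+\varepsilon W(K).
$$

Hence $Z_2=(1+O(\varepsilon))W(K)$.

There are at most $(m_0+1)^{4j}$ short records, each with $|F|\le8j$. We list them by replaying the procedure on each candidate set of failures. Thus $Z_2$ is a sum over $\exp(\widetilde O(n/r))$ pairs of a record and a grid cube.

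In each nonzero term, substitute $y_a=\sqrt r\,z_a$ for the unmarked coordinates. By (a) and (b), the term is a positive multiple of a smooth instance of radius $\beta\sqrt{2r}=\widetilde O(r^{7/2})$. Its size is moderate by (B1) and (B2). The multiplier is an explicit product of factors with moderate logarithms, so it can be computed to relative error $\varepsilon$ within the stated time. ∎

### A3. Proof of Proposition 4.1

For a tensor, $|\cdot|$ denotes the Euclidean norm of its entries. For a matrix, $\|\cdot\|$ is the operator norm. The norms $\|\cdot\|_p$ refer to standard Gaussian measure. Call a smooth function $f$ *$B$-regular* if $|\nabla^jf|\le j!\,B^j$ everywhere, for all $j\ge1$.

We show that the Langevin iterates are regular, that bounded regular functions are close to polynomials, and that these polynomials still track the iterates under $\nu$.

**Lemma A3.1.** *Every $s_{t,e}$ is $9R$-regular.*

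*Proof.* For $j\ge1$, we have

$$
|\psi^{(j+1)}|\le j!\,\psi''. \tag{6}
$$

Indeed, put $p=\psi'$, so that $p'=p(1-p)$. By induction, $p^{(j)}$ is a combination of the terms $p^i(1-p)^{j+1-i}$, $1\le i\le j$, whose coefficients have absolute sum at most $j!$.

Fix $g$. Let $C_t$ have rows $\sqrt{A\psi''(s_{t,e})}\,b_e^\top$. The choice of $h$ gives $h\|C_t\|^2\le1-h$. Expanding the square then shows that, for all vectors $u$ and $f$,

$$
\big|(1-h)u-hC_t^\top(C_tu+f)\big|^2\le(1-h)^2|u|^2+h(1-h)\big(|f|^2-|C_tu|^2\big). \tag{7}
$$

Let $J_t^j$ be the $j$th derivative of $z_t$, viewed as a linear map from $(\mathbb R^{dT})^{\otimes j}$ to $\mathbb R^d$. Stack the matrices $\sqrt h\,C_tJ_t^j$, $t<T$, into one matrix $Y^j$. Define

$$
\mu_j=\frac R{j!}\max\Big(\|Y^j\|,\ \max_{t\le T}\|J_t^j\|\Big).
$$

Then $|\nabla^js_{t,e}|\le j!\,\mu_j$.

For $j=1$, fix a direction $\zeta=(\zeta_t)$ and put $u_t=J_t^1\zeta$. Then $u_{t+1}=(1-h)u_t-hC_t^\top C_tu_t+\sqrt{2h}\,\zeta_t$. Use $|a+b|^2\le|a|^2/(1-h)+|b|^2/h$ and (7) with $f=0$ to get

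$$
|u_{t+1}|^2\le|u_t|^2-h|C_tu_t|^2+2|\zeta_t|^2 .
$$

Summing over $t$ gives $\mu_1\le\sqrt2R$.

For $j\ge2$, the chain rule gives

$$
J_{t+1}^j=(1-h)J_t^j-hC_t^\top(C_tJ_t^j+F_t^j),
$$

where row $e$ of $F_t^j$ is

$$
\sum_{\pi:\,|\pi|\ge2}\frac{\psi^{(|\pi|+1)}(s_{t,e})}{\psi''(s_{t,e})}\sqrt{A\psi''(s_{t,e})}\ \bigotimes_{X\in\pi}\nabla^{|X|}s_{t,e}.
$$

Here $\pi$ ranges over set partitions of $\{1,\dots,j\}$, and each factor occupies the tensor positions in its block. Stack the matrices $\sqrt h\,F_t^j$ into $F^j$. Applying the recursion to a fixed tensor and summing (7) over $t$ shows that $\|Y^j\|$ and all $\|J_t^j\|$ are at most $\|F^j\|$.

We use the following fact. If $Y$ has rows $y_i$, then the matrix with rows $y_i\otimes u_i$ has norm at most $\|Y\|\max_i|u_i|$. This holds because, for all scalars $\alpha_i$,

$$
\Big|\sum_i\alpha_i\,y_i\otimes u_i\Big|^2=\sum_l\Big|\sum_i\alpha_iu_{il}\,y_i\Big|^2\le\|Y\|^2\sum_i\alpha_i^2|u_i|^2 .
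$$

For each $\pi$, apply this fact with $Y=Y^{|X|}$ for one block $X$, placing the other blocks and the ratio of derivatives in $u_i$. By (6), the contribution of $\pi$ to $R\|F^j\|$ is at most $|\pi|!\prod_{X\in\pi}|X|!\,\mu_{|X|}$. Counting ordered partitions by their block sizes gives

$$
\mu_j\le\sum_{l\ge2}\ \sum_{\substack{j_1+\dots+j_l=j\\ j_i\ge1}}\mu_{j_1}\cdots\mu_{j_l}.
$$

The partial sums $U_i=\sum_{j\le i}\mu_j(9R)^{-j}$ therefore satisfy $U_i\le\frac16+\sum_{l\ge2}U_{i-1}^l$. Induction gives $U_i\le\frac14$, so $\mu_j\le(9R)^j$. ∎

**Lemma A3.2.** *Let $f$ be complex valued and $B$-regular, with $|f|\le1$ and $B\ge1$. For $0<\xi<1/2$, some polynomial $P$ of degree $O(B^3\log^4(2B/\xi))$ satisfies $\|f-P\|_4\le\xi$.*

*Proof.* Write the Hermite expansion of $f$ by degree as $\sum_if_i$, and let $\mathsf T_zf=\sum_iz^if_i$. For $z\in[0,1]$, $\mathsf T_z$ is an averaging operator. We also use the case $p=q=4$ of complex hypercontractivity (Weissler 1979): in every dimension and for every complex polynomial $P$,

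$$
\|\mathsf T_zP\|_4\le\|P\|_4\qquad\text{whenever }|1-z^2|\le2(1-|z|^2). \tag{8}
$$

Put $j=\lceil\log_2(8/\xi)\rceil$, $i_0=128j^2B^2$, and $z_0=1-1/(8i_0)$. The identity

$$
\mathbb E|\nabla^jf|^2=\sum_ii(i-1)\cdots(i-j+1)\|f_i\|_2^2
$$

gives $\sum_{i>i_0}\|f_i\|_2^2\le(2j^2B^2/i_0)^j=64^{-j}$.

Let $f^*=(I-\mathsf T_{z_0})^jf$. The multiplier $(1-z_0^i)^j$ lies in $[0,1]$ and is at most $8^{-j}$ for $i\le i_0$. Thus $\|f^*\|_2\le2\cdot8^{-j}$. Since $\|f^*\|_\infty\le2^j$, we get

$$
\|f^*\|_4\le(\|f^*\|_2\|f^*\|_\infty)^{1/2}\le\xi/4 .
$$

By the binomial theorem, $f-f^*=\mathsf T_{z_0}\tilde f$ with $\|\tilde f\|_\infty\le2^j-1$. Polynomials are dense in Gaussian $L^4$, so we can choose a polynomial $\tilde P$ within $\xi/4$ of $\tilde f$. Then $\|\tilde P\|_4\le2^j$ and $\|f-\mathsf T_{z_0}\tilde P\|_4\le\xi/2$.

Define an analytic function $z(w)$ on the unit disk by

$$
\frac{1+z(w)}{1-z(w)}=\Big(\frac{1+w}{1-w}\Big)^{2/3}.
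$$

The argument of the left side is less than $\pi/3$ in magnitude, and its cosine equals $(1-|z|^2)/|1-z^2|$. Hence (8) applies at every $z(w)$.

Expand $\mathsf T_{z(w)}\tilde P=\sum_iw^iH_i$. Cauchy's formula gives $\|H_i\|_4\le2^j$. Since $z(0)=0$, the polynomial $H_i$ has degree at most $i$. Moreover, $z_0=z(w_0)$ for some $w_0\in(0,1)$ with $1-w_0\ge(16i_0)^{-3/2}$.

Take $P=\sum_{i\le\Delta}w_0^iH_i$. The omitted terms have total norm at most $2^jw_0^\Delta/(1-w_0)$. This is at most $\xi/2$ for some $\Delta=O(i_0^{3/2}(j+\log i_0))$. ∎

*Proof of Proposition 4.1.* Let $1/\xi$ be a large integer, to be chosen at the end. In this proof, $X\lesssim Y$ means $X\le Y\,(M\log(1/\xi))^{O(1)}$.

Unrolling (3) expresses $z_t$ as the sum of a v\-dependent-free bounded term, of norm at most $|\ell|+AmR$, and a centered Gaussian vector with covariance at most $2I$. Hence $\|s_{t,e}\|_4\lesssim1$.

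*Polynomial approximants.* We start from the classical formula

$$
\psi'(x)=\frac12+\int_0^\infty\frac{\sin(\omega x)}{\sinh(\pi\omega)}\,d\omega .
$$

Restrict the integral to $[\xi,\log(1/\xi)]$ and replace it with a sufficiently fine Riemann sum. This gives finitely many frequencies $|\omega|\le\log(1/\xi)$ and coefficients with $\sum_\omega|a_\omega|=O(\log(1/\xi))$ such that

$$
\Big|\psi'(x)-\sum_\omega a_\omega e^{i\omega x}\Big|=O\big(\xi(1+|x|)\big)\qquad(x\in\mathbb R). \tag{9}
$$

If a real function $s$ is $B$-regular, the chain rule gives

$$
|\nabla^je^{i\omega s}|\le j!\,B^j\sum_{l=1}^j\binom{j-1}{l-1}\frac{|\omega|^l}{l!}\le j!\,\big(B(1+|\omega|)\big)^j .
$$

Fix $t,e$, and write $s=s_{t,e}$. For each frequency $\omega$ and each $l=0,\dots,1/\xi$, the two lemmas supply a polynomial $P_{\omega,l}$ with

$$
\|P_{\omega,l}-e^{il\xi\omega s}\|_4\le\xi^2,\qquad P_{\omega,0}=1 .
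$$

All these polynomials have degree at most $\Delta=R^3(\log(M/\xi))^{O(1)}$. Put $q_{t,e}=\operatorname{Re}\sum_\omega a_\omega P_{\omega,1/\xi}$. By (9),

$$
\|q_{t,e}-\psi'(s_{t,e})\|_4\lesssim\xi. \tag{10}
$$

Define a polynomial trajectory by $\tilde z_0=0$ and

$$
\tilde z_{t+1}=(1-h)\tilde z_t-h\ell-hA\sum_eb_eq_{t,e}+\sqrt{2h}\,g_t .
$$

Then $p_{t,e}=b_e\cdot\tilde z_t+c_e$ is a real polynomial of degree at most $\Delta$. Subtract this recursion from (3) and use (10) together with $\sum_{i\ge0}h(1-h)^i=1$. This gives $\|p_{t,e}-s_{t,e}\|_4\lesssim\xi$, and in particular $\|p_{t,e}\|_4\lesssim1$.

*Transfer to $\nu$.* Let $\nu$ be $4\Delta$-wise Gaussian. Then $\mathbb E_\nu$ and $\mathbb E$ agree on polynomials of degree at most $4\Delta$. Fix $t,e,\omega$ and drop these indices. Put $\theta=\xi\omega$ and $E_l=e^{il\theta s}$. We have the identity

$$
\begin{aligned}
P_{l+1}-(1+i\theta p)P_l={}&(P_{l+1}-E_{l+1})+(e^{i\theta s}-1-i\theta s)E_l\\
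&+i\theta(s-p)E_l+(1+i\theta p)(E_l-P_l).
\end{aligned}
$$

Each term on the right has Gaussian $L^2$ norm $\lesssim\xi^2$; for the last one, use Hölder's inequality. The left side is a polynomial of degree at most $2\Delta$, so its $L^2$ norm is the same under $\nu$. In addition,

$$
\mathbb E_\nu\big|(e^{i\theta p}-1-i\theta p)P_l\big|\le\tfrac12\theta^2\|p\|_4^2\|P_l\|_2\lesssim\xi^2 .
$$

It follows that $\mathbb E_\nu|P_{l+1}-e^{i\theta p}P_l|\lesssim\xi^2$. Because $|e^{i\theta p}|=1$, summing over $l<1/\xi$ gives $\mathbb E_\nu|P_{1/\xi}-e^{i\omega p}|\lesssim\xi$. Applying (9) at $x=p$, we conclude that

$$
\mathbb E_\nu|q_{t,e}-\psi'(p_{t,e})|\lesssim\xi. \tag{11}
$$

*Comparison of trajectories.* The map $\Phi(z)=z-h\nabla V(z)$ is $(1-h)$-Lipschitz, and

$$
\tilde z_{t+1}-z_{t+1}=\Phi(\tilde z_t)-\Phi(z_t)+hA\sum_eb_e\big(\psi'(p_{t,e})-q_{t,e}\big).
$$

By (11), $\mathbb E_\nu|\tilde z_T-z_T|\lesssim\xi$. Since $\psi'$ is 1-Lipschitz, a second use of (11) gives $\mathbb E_\nu|\psi'(s_{T,e})-q_{T,e}|\lesssim\xi$.

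Finally, $\mathbb E_\nu q_{T,e}=\mathbb E q_{T,e}$. Together with (10), this shows that the difference in the proposition is $\lesssim\xi$. Choose $1/\xi=\lceil M/\delta\rceil^{C'}$ for a sufficiently large absolute integer $C'$, and take $k=4\Delta$. ∎

### A4. Proof of Proposition 4.2

Enlarge $M$ so that $1/\varepsilon\le M$. Below, "polynomial" means $M^{O(1)}$.

**Reduction to expectations.** Let $V_\theta$ be (2) with every $c_e$ replaced by $c_e-\theta$. Put $\Gamma(\theta)=\log\int e^{-V_\theta}$, and let $\pi_\theta$ be the distribution with density proportional to $e^{-V_\theta}$. Differentiation gives

$$
\Gamma'(\theta)=A\sum_e\mathbb E_{\pi_\theta}\psi'(b_e\cdot z+c_e-\theta),\qquad|\Gamma''(\theta)|\le Am+(Am)^2 .
$$

The limit $\Gamma(\infty)=\frac d2\log(2\pi)+\frac12|\ell|^2$ is explicit. Jensen's inequality and $\psi(s)\le e^s$ give

$$
0\le\Gamma(\infty)-\Gamma(\theta)\le Am\,e^{3M^2-\theta}.
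$$

We can therefore recover $\Gamma(0)$ within $O(\varepsilon)$ from a Riemann sum of $\Gamma'$ with polynomially many terms, over an interval of polynomial length. It suffices to compute each expectation within some $\delta=M^{-O(1)}$. Every $V_\theta$ involved has radius $R$ and polynomial size.

**Approximation by Langevin iterates.** We use the following bound (Dalalyan and Karagulyan 2019, Theorem 1). Suppose that $V$ is 1-strongly convex, $\nabla V$ is $L_V$-Lipschitz, and $h\le2/(1+L_V)$. Then, under standard Gaussian noise, the iterates (3) and the distribution $\pi\propto e^{-V}$ satisfy

$$
W_2(\operatorname{law}(z_T),\pi)\le(1-h)^T(\mathbb E_\pi|z|^2)^{1/2}+2L_V\sqrt{hd},
$$

where $W_2$ is the quadratic Wasserstein distance.

In our case, we may take $L_V=1+AmR^2$. Integration by parts gives $\mathbb E_\pi[z\cdot\nabla V(z)]=d$, so strong convexity gives $(\mathbb E_\pi|z|^2)^{1/2}\le|\nabla V(0)|+\sqrt d$. The functions whose expectations we need are $R$-Lipschitz. Polynomial choices of $1/h$ and $T$ thus make $\mathbb E\psi'(s_{T,e})$ accurate within $\delta/4$.

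**Enumeration of the noise.** Take $k$ from Proposition 4.1 with accuracy $\delta/4$, and let $p>dT$ be a prime. Evaluate a uniformly random polynomial of degree less than $k$ over $\mathbb F_p$ at $dT$ distinct points. The values $J_i\in\{0,\dots,p-1\}$ are uniform and $k$-wise independent (Joffe 1974).

Let $Q$ be the standard normal quantile function, and let the $U_i$ be uniform on $(0,1)$ and independent of everything else. Then $g_i=Q((J_i+U_i)/p)$ defines a $k$-wise Gaussian distribution. The algorithm uses $\hat g_i=Q((J_i+\frac12)/p)$ in its place.

Monotonicity of $Q$ on the interior cells and Gaussian tail bounds on the two end cells give $\mathbb E|g_i-\hat g_i|=O(\sqrt{\log p}/p)$. By Lemma A3.1, $s_{T,e}$ is $9R$-Lipschitz in the noise. A prime of polynomial magnitude, found by trial division, therefore makes the effect of this replacement at most $\delta/4$.

The algorithm averages $\psi'(s_{T,e}(\hat g))$ over all $p^k=\exp(R^3(\log M)^{O(1)})$ polynomials. Because $\Phi$ is a contraction, numerical errors accumulate at most additively along a trajectory. Evaluating each step to inverse-polynomial accuracy contributes at most another $\delta/4$.

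Exponentiating the estimate of $\Gamma(0)$ and rescaling $\varepsilon$ completes the proof. ∎

### A5. Proofs of Theorem 3.1 and Corollary 3.1

Work with the transitive reduction of $D$. Every product outside the core has at most one parent, and its descendants are also outside the core. Integrate out these products in reverse topological order. When product $b$ is reached, its accumulated weight is $w_b$. If it has a parent $a$, its integral is

$$
\int_{x_a}^\infty e^{-w_bx_b}dx_b=\frac{e^{-w_bx_a}}{w_b},
$$

which contributes the factor $1/w_b$ and adds $w_b$ to the weight of $a$. If it has no parent, it contributes $1/w_b$ alone.

For $n_0=0$, this evaluates (1) exactly in polynomial time. Otherwise, what remains is an integral of the form $Z$ on the $n_0$ core products, with positive rational weights of polynomial length.

Apply Propositions 3.1, 3.2, and 4.2 to that integral, with $n_0$ in place of $n$. All coefficients are nonnegative, so the total relative error is $O(\varepsilon)$, however many terms there are. Apart from a factor $L^{O(1)}$, the running time is

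$$
\exp\big(\widetilde O(n_0/r+r^{21/2})\big)=\exp\big(\widetilde O(n_0^{21/23})\big).
$$

Dividing $\varepsilon$ by an absolute constant proves the theorem.

For part (i) of the corollary, $f(a,S,D)=0$ if some member of $S$ is preferred to $a$ in $D$. Otherwise, adding arcs from $a$ to all of $S\setminus\{a\}$ produces a DAG $D'$, and $f(a,S,D)=\lambda(D')/\lambda(D)$. Two applications of the theorem with accuracy $\varepsilon/3$ suffice. For part (ii), the number of consistent rankings is $n!\,\lambda(D)$ under equal weights. ∎

## References

Bach F (2010) Self-concordant analysis for logistic regression. *Electronic J. Statist.* 4:384–414.

Braverman M (2010) Polylogarithmic independence fools AC⁰ circuits. *J. ACM* 57(5).

Brightwell G, Winkler P (1991) Counting linear extensions. *Order* 8(3):225–242.

Cardinal J, Fiorini S, Joret G, Jungers RM, Munro JI (2013) Sorting under partial information (without the ellipsoid algorithm). *Combinatorica* 33:655–697.

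Dalalyan AS, Karagulyan A (2019) User-friendly guarantees for the Langevin Monte Carlo with inaccurate gradient. *Stochastic Processes Appl.* 129(12):5278–5311.

Diakonikolas I, Kane DM, Nelson J (2010) Bounded independence fools degree-2 threshold functions. *Proc. 51st IEEE Sympos. Foundations Comput. Sci.*, 11–20.

Dyer M, Frieze A, Kannan R (1991) A random polynomial-time algorithm for approximating the volume of convex bodies. *J. ACM* 38(1):1–17.

Elekes G (1986) A geometric inequality and the complexity of computing volume. *Discrete Comput. Geom.* 1:289–292.

Eskenazis A, Ivanisvili P (2020) Polynomial inequalities on the Hamming cube. *Probab. Theory Related Fields* 178:235–287.

Harsha P, Klivans A, Meka R (2012) An invariance principle for polytopes. *J. ACM* 59(6).

Jagabathula S, Vulcano G (2018) A partial-order-based model to estimate individual preferences using panel data. *Management Sci.* 64(4):1609–1628.

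Jagabathula S, Mitrofanov D, Vulcano G (2022) Personalized retail promotions through a directed acyclic graph–based representation of customer preferences. *Oper. Res.* 70(2):641–665.

Joffe A (1974) On a set of almost deterministic k-independent random variables. *Ann. Probab.* 2(1):161–162.

Kahn J, Kim JH (1995) Entropy and sorting. *J. Comput. System Sci.* 51(3):390–399.

Kleitman DJ, Winston KJ (1982) On the number of graphs without 4-cycles. *Discrete Math.* 41(2):167–172.

Ma J, Zhang X, Mei Q (2022) Fast learning of MNL model from general partial rankings with application to network formation modeling. arXiv:2112.15575.

Ma J, Yi X, Tang W, Zhao Z, Hong L, Chi EH, Mei Q (2021) Learning-to-rank with partitioned preference: Fast estimation for the Plackett–Luce model. *Proc. AISTATS*. arXiv:2006.05067.

Mendel M, Naor A (2014) Nonlinear spectral calculus and super-expanders. *Publ. Math. IHÉS* 119:1–95.

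Oka K (2026) Counting linear extensions faster than $2^n$. Preprint, arXiv:2608.19505.

Tandon K (2026) Exact subexponential counting of linear extensions. Preprint, arXiv:2612.36006.

Weissler FB (1979) Two-point inequalities, the Hermite semigroup, and the Gauss–Weierstrass semigroup. *J. Funct. Anal.* 32(1):102–121.

Yamashita K, Taniguchi S, Furuta H, Suzuki M, Matsuo Y (2026) Policy optimization with multiple verifiers via Pareto rankings. Preprint, arXiv:2611.19064.
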